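# Learning the Kalman Filter Without an Exponential Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown non-explosive linear system can be predicted online with polylogarithmic regret against its Kalman filter, but the known bounds are exponential in the size of the largest Jordan block. Tsiamis and Pappas asked whether this can be avoided. We show that the answer depends on the number of outputs and on the confidence level. With $n$ states and $n$ outputs, expected regret $2^{\Omega(n)}$ is unavoidable, even for well-conditioned filters. With one output, expected regret $\sigma^2n^{O(1)}\log^2T$ is attainable uniformly over all non-explosive systems, where $\sigma^2$ is the Kalman filter's mean squared error. The exponential penalty then survives only in the tail of the regret, which we determine up to constants in the exponents. We also give a predictor based on convex optimization whose regret is polynomial in $n$ at any fixed confidence level.

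## 1 Problem Definition and Prior Work

Tracking, forecasting and control all call for predicting the output of a system
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+\nu_t \tag{1}$$
with hidden state $x_t\in\mathbb R^n$, Gaussian noise and unknown parameters. In round $t=0,1,\dots$, a predictor that has seen $y_0,\dots,y_{t-1}$ announces $\hat y_t$. Its *regret* compares it with the Kalman filter, which knows the parameters:
$$\mathrm{Reg}_T=\sum_{t<T}\|y_t-\hat y_t\|^2-\sum_{t<T}\|y_t-y^{\rm KF}_t\|^2 .$$

The system is *non-explosive* if the eigenvalues of $A$ lie in the closed unit disk. In that case the regret can be polylogarithmic in $T$, but existing bounds are exponential in the size $\kappa$ of the largest Jordan block. The bound of Tsiamis and Pappas (2020) involves $d^\kappa$, where $d$ is the degree of the minimal polynomial of $A$. It also involves the coefficients of that polynomial, which can be exponential in $n$. Ghai et al. (2020) avoid these coefficients but pay powers of $(n\log T)^\kappa$. Later work reduced the dependence on $T$ to $\log^3T$ (Qian and Zheng, 2025) and handled long-memory filters with real spectra (Rashidinejad et al., 2020). Pai and Zheng (2026) allow adversarial noise, and their model-free bound is again exponential in $\kappa$.

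Tsiamis and Pappas (2020) leave open whether this dependence is necessary. They raise the possibility that long chains, such as the $n$-fold integrator, are inherently hard to learn. Exponential lower bounds are known for identification (Tsiamis and Pappas, 2021) and for control (Chen and Hazan, 2021), but a predictor has to do neither.

We answer the question in three parts.

- **Many outputs.** There are systems with $\kappa=n$, and with all norms and the filter's decay time bounded by absolute constants, that force expected regret $2^{\Omega(n)}$.
- **One output, in expectation.** A predictor that knows only an upper bound $n$ on the order has expected regret $\sigma^2n^{O(1)}\log^2T$. No norm, condition number, spectral gap or Jordan block enters the bound.
- **One output, with high probability.** There is a frontier, indexed by an integer $k$, on which failure probability $(8n/k)^{-\Theta(k^2)}$ costs regret $\sigma^2(8n/k)^{\Theta(k)}$, up to the factor $\log^2T$. Over a wide range of failure probabilities $\delta$, this cost is $\sigma^2\exp\big(\Theta(\sqrt{\log n\,\log(1/\delta)})\big)$.

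The upper bounds rest on one fact. The characteristic polynomial of a non-explosive system can have exponentially large coefficients, but the coefficients of its logarithmic derivative are at most $n$. We deduce that the error of a non-explosive model that has fit the past cannot jump by more than a polynomial factor, unless the first few innovations are unusually small. Ruling out jumps is also central in Ghai et al. (2020), and Pai and Zheng (2026) turn a crude forecast into logarithmic regret. Our contribution to this approach is a jump bound that is polynomial in $n$.

## 2 Notation and Setup

We use the model of Tsiamis and Pappas (2020). The noises $w_t\sim N(0,Q)$ and $\nu_t\sim N(0,R)$ are independent, $R\succ0$, $(A,C)$ is observable, and $(A,Q^{1/2})$ is controllable. The initial state is $N(0,P)$, independent of the noises, where $P$ solves the filtering Riccati equation. The Kalman filter then has a constant gain $K$, the matrix $A-KC$ is stable, and
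$$\hat x_0=0,\qquad \hat x_{t+1}=A\hat x_t+Ke_t,\qquad y_t^{\rm KF}=C\hat x_t,\qquad y_t=y_t^{\rm KF}+e_t, \tag{2}$$
with i.i.d. centered Gaussian *innovations* $e_t$ (Anderson and Moore, 1979).

We identify a scalar sequence $(h_t)_{t\ge0}$ with the power series $h(z)=\sum_t h_tz^t$, so products are convolutions. The norms $\|h\|_1$ and $\|h\|_2$ refer to coefficients, $h_{<t}$ is the truncation to degrees below $t$, and $D=z\,\frac{d}{dz}$. Let
$$\mathcal P_N=\Big\{\prod_{i=1}^N(1-\lambda_iz):\ \lambda_i\in\mathbb C,\ |\lambda_i|\le1\Big\}.$$
For a single output, (2) and the matrix determinant lemma give
$$y=\frac fa\,e,\qquad a(z)=\det(I-zA),\qquad f(z)=\det\big(I-z(A-KC)\big).$$
Let $\mathcal S_n$ be the class of all processes $y=(f/a)e$ with real $a,f\in\mathcal P_n$ and i.i.d. $e_t\sim N(0,\sigma^2)$, for any $\sigma>0$. For these processes $y_t^{\rm KF}=y_t-e_t$. The class contains every non-explosive single-output system of order at most $n$.

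If $g=u/v$ with $u,v\in\mathcal P_N$, then $g(0)=1$ and $g$ has no zeros or poles in the open unit disk. Since $D\log(1-\lambda z)=-\sum_{j\ge1}\lambda^jz^j$,
$$\frac{Dg}{g}=\sum_{j\ge1}\ell_jz^j\ \text{ with }|\ell_j|\le2N,\qquad \big|\log|g(z)|\big|\le4N|z|\ \text{ for }|z|\le\tfrac12. \tag{3}$$

We assume $n\ge2$ and write
$$M_k=(8n/k)^k\quad(1\le k\le n),\qquad \omega_t=\sqrt{\log(t+3)},\qquad W=\sup_t|e_t|/\omega_t .$$
The numbers $M_k$ increase from $8n$ to $8^n$ and satisfy $M_{k+1}\le M_k^2$. The symbols $c,c_0,c_1,\dots$ denote positive absolute constants. Statements not proved in place are proved in the appendices.

## 3 Two Sources of an Exponential Penalty

This section shows that an exponential penalty is forced by many outputs, and also by extreme confidence. Both bounds hold for randomized predictors.

### 3.1 The cost of many outputs

We take a chain of integrators, observe every coordinate, and hide the basis. During the first $n$ rounds, each output has a component orthogonal to all earlier outputs. By symmetry this component cannot be predicted, and the chain makes it exponentially large. Chen and Hazan (2021) use unexplored directions in a similar way for control.

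**Theorem 1.** *Let $J$ be the $n\times n$ shift matrix. For orthogonal $U$, consider (1) with $A=U(I+2J)U^\top$ and $C=Q=R=I$. These systems satisfy*
$$\|A\|,\|K\|\le3,\qquad I\preceq P\preceq10I,\qquad \|(A-KC)^j\|\le4(0.95)^j .$$
*For every predictor and every $T\ge n$, there is a $U$ for which $\mathbb E\,\mathrm{Reg}_T\ge n2^{n-3}-11n^2$.*

So no bound that covers all non-explosive systems can avoid exponential dependence on $\kappa$, even if it depends arbitrarily on these norms and on the filter's decay rate. The rest of the paper concerns a single output.

### 3.2 The cost of high confidence

Here two known candidates suffice: white noise and the $n$-fold integrator. On a rare event, both explain the first $O(k)$ observations and then make very different forecasts.

**Theorem 2.** *Let $1\le k\le2^{-17}n$ and $T\ge2k$. For every predictor, one of the processes $y=e$ and $y=(1-z)^{-n}e$, with $\sigma=1$, satisfies*
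$$\Pr\big(\mathrm{Reg}_T\ge M_k^{1/2}\big)\ge M_k^{-5k}.$$

Taking $k$ proportional to $n$ shows that any guarantee on $\mathcal S_n$ of the form $\sigma^2F(n)\,\mathrm{polylog}(T/\delta)$ must have $F(n)\ge2^{\Omega(n)}$. However, the event responsible has probability that may be as small as $2^{-\Theta(n^2)}$. This leaves room for polynomial expected regret, which we now work toward.

## 4 Residual Analysis without Norm Bounds

Suppose $y=(f/a)e$ and we forecast with a rival model $\tilde a,\tilde f\in\mathcal P_n$. Its errors, or *residuals*, are
$$\tilde e=\frac{\tilde a}{\tilde f}\,y=ge,\qquad g=\frac{\tilde af}{\tilde fa}.$$
We want to bound $\tilde e_t$, knowing only that the earlier residuals were small. The recurrence $\tilde fa\,\tilde e=\tilde af\,e$ does this, but its coefficients can have $\ell_1$ norm $4^n$. We give two replacements, one for the first $n^{O(1)}$ rounds and one for all later rounds.

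### 4.1 Early rounds

The first bound holds for arbitrary sequences. Its proof uses a form of Cartan's minimum modulus estimate.

**Lemma 3.** *Let $F$ be a polynomial with $|F|\le1$ on the unit disk and $\max_{|z|=1/4}|F|\ge\varepsilon>0$. Then $|F|\ge\varepsilon^{17}$ on some circle $|z|=s$ with $0<s\le1/4$.*

**Lemma 4.** *Let $g=u/v$ with $u,v\in\mathcal P_N$, let $\tilde e=ge$, and suppose $|e_s|,|\tilde e_s|\le V$ for all $s<t$. Let $0<r\le1/8$, and suppose*
$$\varepsilon:=\frac1{2V}\max_{j<t}|e_j|r^j>0 .$$
*Then*
$$|\tilde e_t-e_t|\le10Nt^2V\exp(8Nr)\,\varepsilon^{-34}.$$

*Proof.* Neither $\tilde e_t-e_t$ nor the hypotheses depend on $e_t,e_{t+1},\dots$, so we set these to zero. Then $e$ is a nonzero polynomial of degree less than $t$. Write
$$ge=X+z^t\Psi,\qquad X=\tilde e_{<t}.$$
The function $\Psi$ is holomorphic in the open unit disk. We must bound $\Psi(0)$, and may assume it is nonzero.

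Let $\ell=Dg/g$ and define
$$\phi=\frac{z^t\Psi}{ge}=1-\frac X{ge},\qquad\text{so that}\qquad D\phi=\frac{\ell Xe+X\,De-e\,DX}{ge^2}.$$
The last numerator is linear in $X$ and vanishes when $X$ is replaced by $ge$. Since $X\equiv ge \pmod{z^t}$, it has the form $z^tF$. By (3), each of its coefficients has modulus at most $2Nt^2V^2+t^2V^2$. Hence $|F|\le6Nt^2V^2$ on $|z|\le1/2$.

The polynomial $e(4rz)/(2V)$ is bounded by $1$ on the unit disk. By Cauchy's estimate, its maximum modulus on $|z|=1/4$ is at least $\varepsilon$. Lemma 3 and (3) therefore give a radius $\rho\in(0,r]$ such that, on $|z|=\rho$,
$$2V\varepsilon^{17}\le|e|\le2V,\qquad \exp(-4Nr)\le|g|\le\exp(4Nr).$$

Now $e$ has at most $t-1$ zeros, whereas $z^t\Psi$ has $t$ zeros at the origin. By the argument principle, the image of the circle $|z|=\rho$ under $\phi$ either passes through $0$ or winds around it. In both cases, each $z$ on the circle has a partner $z'$ on the circle with $|\phi(z)|\le|\phi(z)-\phi(z')|$. The angular derivative of $\phi$ has modulus $|D\phi|$, so
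$$\max_{|z|=\rho}|\phi|\le\pi\max_{|z|=\rho}|D\phi|\le\pi\rho^t\,\frac{6Nt^2V^2\exp(4Nr)}{4V^2\varepsilon^{34}} .$$
Multiplying by $\rho^{-t}\max|ge|\le2V\rho^{-t}\exp(4Nr)$ bounds $|\Psi|$ on the circle by $3\pi Nt^2V\exp(8Nr)\varepsilon^{-34}$. The maximum principle gives the same bound for $|\Psi(0)|$. ∎

With $r$ of order $1/N$, the bound is polynomial in $N$, $t$ and $V/|e_0|$. A larger $r$ lets later innovations substitute for a small $e_0$, at the price $\exp(8Nr)$. This trade-off will match Theorem 2.

### 4.2 Later rounds

Lemma 4 deteriorates as $t$ grows. For large $t$ we use instead that the noise has excited every short filter.

**Definition 5.** The sequence $e$ is *$(L,t_0)$-exciting* if $\|e_{<t_0}\|_2^2\le2t_0\sigma^2$ and
$$\|(he)_{<t_0}\|_2^2\ge\tfrac12t_0\sigma^2\|h\|_2^2$$
for every complex polynomial $h$ of degree less than $L$.

Excitation bounds for Gaussian inputs are standard in system identification (see, e.g., Oymak and Ozay, 2019). We need the following version.

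**Lemma 6.** *Let $0<\delta\le1/2$. Each of the following holds with probability at least $1-\delta$.*

1. *$W^2\le\sigma^2(4+2\log(1/\delta))$.*
2. *For any fixed $L$ and $t_0\ge c_0L\log(L/\delta)$, the sequence $e$ is $(L,t_0)$-exciting.*

**Lemma 7.** *Let $p\ge N\ge2$ and $L=p+12N^2$, and let $e$ be $(L,t_0)$-exciting. Let $\tilde e=(u/v)e$, where $v\in\mathcal P_N$ and $u$ is any polynomial of degree at most $p$. If $t\ge t_0$ and $|\tilde e_s|\le V\omega_s$ for all $s<t$, then*
$$|\tilde e_t|\le\sqrt L\,\big(4+12W\omega_{t_0}/\sigma\big)\,V\omega_t .$$

Lemmas 4 and 7 are deterministic, so they apply to models chosen after seeing the data.

## 5 Matching the Frontier

A *model* $\theta$ is a list of $2n$ points of the closed unit disk, which define $\tilde a,\tilde f\in\mathcal P_n$. Its residuals are $e^\theta=(\tilde a/\tilde f)y$. Its forecast $y_t^\theta=\mathrm{Re}(y_t-e_t^\theta)$ depends only on $y_0,\dots,y_{t-1}$. Let $\Pi$ be the prior under which the $2n$ points are independent and uniform in the disk.

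The algorithm obtains a crude forecast from the model with the smallest worst residual. It then runs exponential weights in an interval around that forecast. Clipping at the largest magnitude seen so far follows Gerchinovitz (2013) and Cutkosky (2019).

> **Algorithm 1.** Input: $n$. Predict $\hat y_0=\tilde y_0=0$ and set $B_0=|y_0|$. For $t=1,2,\dots$:
>
> 1. Let $\theta_t$ minimize $\max_{s<t}|e_s^\theta|/\omega_s$, breaking ties lexicographically. Set $\tilde y_t=y_t^{\theta_t}$.
> 2. Let $[\cdot]_t$ denote clipping to the interval $[\tilde y_t-B_{t-1},\ \tilde y_t+B_{t-1}]$.
> 3. Set $\eta_t=1/(8B_{t-1}^2)$ and $S_t(\theta)=\sum_{1\le s<t}([y_s]_s-[y_s^\theta]_s)^2$.
> 4. Predict $\hat y_t=\int[y_t^\theta]_t\,d\Pi_t(\theta)$, where $d\Pi_t\propto\exp(-\eta_tS_t)\,d\Pi$.
> 5. Observe $y_t$ and set $B_t=\max(B_{t-1},|y_t-\tilde y_t|)$.

Almost surely $B_0>0$, so the algorithm is well defined. Its regret is controlled by the largest error of the crude forecast.

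**Proposition 8.** *On every process in $\mathcal S_n$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le2\max_{t<T}e_t^2+B_{T-1}^2\big(32n\log(8nT^2)+4\big).$$

Combining this with Section 4 gives our main result.

**Theorem 9.** *For every process in $\mathcal S_n$ and every $k\in\{1,\dots,n\}$, with probability at least $1-M_k^{-k}$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le\sigma^2M_k^{c_1}\log^2T\qquad\text{for all }T\ge2.$$
*Moreover, $\mathbb E\,\mathrm{Reg}_T\le\sigma^2n^{c_2}\log^2T$ for all $T\ge2$.*

*Proof.* Put
$$\delta=M_k^{-k},\qquad N=2n,\qquad r=\frac k{8n},\qquad L=N+12N^2,\qquad t_0=\lceil c_0L\log(3L/\delta)\rceil .$$
Then $r^k=1/M_k$ and $\exp(8Nr)=\exp(2k)\le M_k$. Consider three events:

- $W^2\le\sigma^2(4+2\log(3/\delta))$;
- $e$ is $(L,t_0)$-exciting;
- $\max_{j<2k}|e_j|\ge\sigma/M_k$.

The first two each fail with probability at most $\delta/3$, by Lemma 6. The third fails with probability at most $M_k^{-2k}\le\delta/3$. Assume that all three hold. Since $\log(1/\delta)\le3n^2$, both $t_0$ and $W\omega_{t_0}/\sigma$ are at most $n^{O(1)}\le M_k^{O(1)}$.

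Fix $t\ge1$ and let $\tilde e=e^{\theta_t}=ge$, where $g$ is a ratio of two elements of $\mathcal P_N$. The true model competes in step 1, so $|\tilde e_s|\le W\omega_s$ for all $s<t$. Also $|y_t-\tilde y_t|\le|\tilde e_t|$. There are three ranges of $t$.

*Case $t<2k$.* By (3) and Cauchy's estimate on $|z|=r$, we have $|g_j|\le\exp(4Nr)r^{-j}\le M_k^3$ for $j<2k$. Thus $|\tilde e_t|\le2kM_k^3W\omega_t$.

*Case $2k\le t<t_0$.* Apply Lemma 4 with $V=W\omega_{t_0}$. The third event gives $\varepsilon\ge\sigma/(2VM_k^3)$. Hence
$$|\tilde e_t|\le V+10Nt_0^2VM_k\,(2VM_k^3/\sigma)^{34}.$$

*Case $t\ge t_0$.* Lemma 7 with $p=N$ gives $|\tilde e_t|\le\sqrt L\,(4+12W\omega_{t_0}/\sigma)W\omega_t$.

In every case $|\tilde e_t|\le\sigma M_k^{O(1)}\omega_t$. Since $B_0=|e_0|$, it follows that $B_{T-1}\le\sigma M_k^{O(1)}\omega_T$. Proposition 8 now gives the first claim.

For the expectation, let $Y=\sup_{T\ge2}\max(\mathrm{Reg}_T,0)/(\sigma^2\log^2T)$. The recurrence $\tilde fa\,\tilde e=\tilde af\,e$ always gives $|\tilde e_t|\le2\cdot4^nW\omega_t$, so $Y\le2^{O(n)}(W/\sigma)^2$. Lemma 6 gives $\mathbb E(W/\sigma)^4=O(1)$. Split the range of $Y$ at the levels $M_k^{c_1}$, and use Cauchy–Schwarz above the last level:
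$$\mathbb EY\le M_1^{c_1}+\sum_{k<n}M_{k+1}^{c_1}M_k^{-k}+2^{O(n)}8^{-n^2/2}.$$
Each summand is at most $M_k^{2c_1-k}$. This is at most $1$ if $k\ge2c_1$, and at most $(8n)^{c_1^2}$ otherwise. The last term is $O(1)$. Therefore $\mathbb EY\le n^{O(1)}$. ∎

The algorithm does not take $k$ as input, so it matches every point of Theorem 2 at once, up to constants in the exponents and the factor $\log^2T$. In terms of the failure probability, the frontier reads as follows.

**Corollary 10.** *Let $n$ be sufficiently large, $T\ge n$ and $2^{-n}\le\delta\le n^{-6}$. The best bound on $\mathrm{Reg}_T/\sigma^2$ that a predictor can guarantee with probability $1-\delta$ on all of $\mathcal S_n$ lies between*
$$\exp\Big(c_3\sqrt{\log n\,\log(1/\delta)}\Big)\qquad\text{and}\qquad\exp\Big(c_4\sqrt{\log n\,\log(1/\delta)}\Big)\log^2T .$$

*Proof.* Write $\delta=n^{-s^2}$, so that $\sqrt6\le s\le\sqrt n$. For $k\le2\sqrt n$ and large $n$, we have $n^{k/2}\le M_k\le n^{1.1k}$. Apply Theorem 2 with $k=\lfloor s/\sqrt6\rfloor$ and Theorem 9 with $k=\lceil\sqrt2\,s\rceil$. In both cases $\log M_k=\Theta(s\log n)$. ∎

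## 6 CepRidge

Algorithm 1 optimizes and integrates over a nonconvex family of models. We now give a predictor that only solves least-squares problems and linear programs of polynomial size.

In its first phase, it forecasts the logarithmic derivative $\gamma=Dy/y$ instead of $y$. The two sequences determine each other through
$$\gamma_0=0,\qquad t\,y_t=\gamma_ty_0+\sum_{j=1}^{t-1}\gamma_jy_{t-j}. \tag{4}$$
Up to the factor $t$, the sequence $\gamma_t$ is the cepstrum of $y$. Oppenheim, Kopec and Tribolet (1976) applied linear prediction to this sequence to estimate poles and zeros. We call our method CepRidge, for ridge regression on the cepstrum.

The *cepstral forecast* is $0$ in round $0$. In round $t\ge1$, let $q$ minimize
$$\|(q\gamma)_{<t}\|_2^2+(3nt)^2\|q\|_2^2$$
over real polynomials of degree less than $t$ with $q_0=1$. Set $\hat\gamma_t=-\sum_{j\ge1}q_j\gamma_{t-j}$, and obtain $\hat y_t$ by substituting $\hat\gamma_t$ for $\gamma_t$ in (4).

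**Lemma 11.** *Let $y=(f/a)e$ with real $a,f\in\mathcal P_n$, where $e$ is any real sequence with $e_0\ne0$. The cepstral forecast satisfies*
$$|y_t-\hat y_t|\le\frac{6n}{|e_0|}\sum_{s\le t}e_s^2 .$$

*Proof.* The case $t=0$ is immediate, since $y_0=e_0$. For $t\ge1$, let $q^*=e/e_0$ and $Z=\|q^*_{<t+1}\|_2$, and let $\ell=D(f/a)/(f/a)$. Then $\gamma=\ell+De/e$, so
$$q^*\gamma=\ell q^*+Dq^* .$$
Thus $\gamma$ obeys a linear recurrence whose coefficients are the normalized innovations. By (3),
$$\|(q^*\gamma)_{<t+1}\|_2\le2ntZ+tZ\le3ntZ.$$
Comparing $q$ with the feasible polynomial $q^*_{<t}$ shows that the minimized objective is at most $2(3ntZ)^2$. Taking the coefficient of $z^t$ in $q^*(q\gamma)=q(q^*\gamma)$ and applying Cauchy–Schwarz,
$$|(q\gamma)_t|\le Z\big(\|(q\gamma)_{<t}\|_2+3nt\|q\|_2\big)\le6ntZ^2 .$$
Finally, (4) gives $y_t-\hat y_t=e_0(q\gamma)_t/t$. ∎

The second phase is autoregression. Suppose the eigenvalues of $A-KC$, which are the reciprocal roots of $f$, have modulus at most $1-1/\tau$ for some $\tau\ge2$. We use the forecaster of Vovk (2001) and Azoury and Warmuth (2001) with a hint, as in Jacobsen and Cutkosky (2024) and Pai and Zheng (2026).

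> **Algorithm 2 (CepRidge).** Input: $n,\tau,T,\delta$. Set
> $$\Gamma=(4\tau)^{n+1},\quad m=\lceil2\tau\log_2(\Gamma T)\rceil,\quad p=m+n,$$
> $$L=p+n+12n^2,\quad t_0=\lceil c_0L\log(3L/\delta)\rceil,\quad\lambda=y_0^2/\Gamma^2 .$$
> For $t<t_0$, use the cepstral forecast. For $t\ge t_0$:
>
> 1. Let $q$ minimize $\max_{s<t}|(qy)_s|/\omega_s$ over real polynomials of degree at most $p$ with $q_0=1$. Set $\tilde y_t=-\sum_{j\ge1}q_jy_{t-j}$.
> 2. Let $\varphi_t=(y_{t-1},\dots,y_{t-p})^\top$ and $H_t=\lambda I+\sum_{t_0\le s<t}\varphi_s\varphi_s^\top$.
> 3. Set $\mu_t=\varphi_t^\top H_t^{-1}\sum_{t_0\le s<t}\varphi_sy_s$ and $\alpha_t=1/(1+\varphi_t^\top H_t^{-1}\varphi_t)$.
> 4. Predict $\hat y_t=\alpha_t\mu_t+(1-\alpha_t)\tilde y_t$.

**Theorem 12.** *With probability at least $1-\delta$, CepRidge satisfies*
$$\mathrm{Reg}_T\le\sigma^2\,\tilde O\big(n^5(n+\tau)^3/\delta^2\big),$$
*where $\tilde O$ hides only absolute constants and fixed powers of $\log(n\tau T/\delta)$.*

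*Proof.* By Lemma 6, with probability at least $1-\delta$ we have $|e_0|\ge\delta\sigma/3$ and $W^2\le\sigma^2(4+2\log(3/\delta))$, and $e$ is $(L,t_0)$-exciting. We work on this event. Lemma 11 bounds the total loss of the first phase by $O(n^2t_0^3\sigma^2/\delta^2)$.

For the second phase we construct a comparator. On $|z|=1+1/(2\tau)$ we have $|f|\ge(2\tau)^{-n}$. Hence
$$|(1/f)_j|\le(2\tau)^n\big(1+1/(2\tau)\big)^{-j}.$$
Let $\psi=(1/f)_{<m}$ and $q^\circ=a\psi$. Since $\|a\|_1,\|f\|_1\le2^n$, summing the geometric series gives
$$\|q^\circ\|_1\le\Gamma,\qquad\|f\psi-1\|_1\le\Gamma2^{-m/(2\tau)}\le1/T .$$
As $q^\circ y=f\psi e$, it follows that
$$|(q^\circ y)_s|\le2W\omega_s,\qquad\sum_{s<T}(q^\circ y)_s^2\le\sum_{s<T}e_s^2+3W^2\omega_T^2. \tag{5}$$

The polynomial $q^\circ$ competes in step 1. So Lemma 7 applies to $qy=(qf/a)e$, with $N=n$, numerator degree at most $p+n$, and $V=2W$. It gives $(y_t-\tilde y_t)^2\le\sigma^2\tilde O(L)$ for $t_0\le t<T$.

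By convexity,
$$(y_t-\hat y_t)^2\le\alpha_t(y_t-\mu_t)^2+(1-\alpha_t)(y_t-\tilde y_t)^2 .$$
With sums over $t_0\le t<T$, the ridge regression identity (Zhdanov and Kalnishkan, 2013) states that
$$\sum_t\alpha_t(y_t-\mu_t)^2=\min_\beta\Big\{\lambda\|\beta\|^2+\sum_t(y_t-\beta^\top\varphi_t)^2\Big\}.$$
Taking $\beta_j=-q^\circ_j$ and using (5), this is at most $\sum_{t<T}e_t^2+\sigma^2\tilde O(1)$. Also, since $|y_t|\le(2T)^nW\omega_T$ for $t<T$,
$$\sum_t(1-\alpha_t)\le\sum_t\log\frac1{\alpha_t}=\log\det\frac{H_T}\lambda\le p\log\Big(1+\frac{T\max_{t<T}y_t^2}\lambda\Big)=\tilde O(pn).$$
The regret is therefore $\sigma^2\tilde O(n^2t_0^3/\delta^2+Lpn)$. Each of $p$, $L$ and $t_0$ is $\tilde O(n(n+\tau))$, which proves the claim. ∎

## 7 Conclusions

Long chains of integrators can make prediction exponentially hard when they have many outputs. With one output, the expected regret is polynomial in the order, uniformly over non-explosive systems. Larger regret is confined to rare events, and Theorems 2 and 9 locate the trade-off between its size and its probability.

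Several quantitative questions remain. We have not optimized the exponents in Theorem 9, and our proof makes them large. The expected regret is at least $n^2\sigma^2/4$, because the two processes of Theorem 2 have forecasts that differ by $ny_0$ in round $1$. CepRidge does not reach the frontier, since it pays $1/\delta^2$ and depends on $\tau$. Our early-round arguments also use the steady-state initial covariance, and we have not treated other initializations. Finally, it would be useful to know how the penalty for well-conditioned filters grows as the number of outputs goes from $1$ to $n$.

## References

- B. D. O. Anderson and J. B. Moore. *Optimal Filtering*. Prentice-Hall, 1979.
- K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- X. Chen and E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.
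- A. Cutkosky. Artificial constraints and hints for unbounded online learning. *COLT*, 2019.
- S. Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. *JMLR*, 2013.
- U. Ghai, H. Lee, K. Singh, C. Zhang and Y. Zhang. No-regret prediction in marginally stable systems. *COLT*, 2020.
- A. Jacobsen and A. Cutkosky. Online linear regression in dynamic environments via discounting. *ICML*, 2024.
- A. Oppenheim, G. Kopec and J. Tribolet. Signal analysis by homomorphic prediction. *IEEE Trans. Acoustics, Speech, and Signal Processing*, 1976.
- S. Oymak and N. Ozay. Non-asymptotic identification of LTI systems from a single trajectory. *ACC*, 2019.
- C.-F. Pai and Y. Zheng. Online nonstochastic prediction: logarithmic regret via predictive online least squares. arXiv:2605.04364, 2026.
- J. Qian and Y. Zheng. Model-free online learning for the Kalman filter: forgetting factor and logarithmic regret. Preprint, 2025.
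- P. Rashidinejad, J. Jiao and S. Russell. SLIP: learning to predict in unknown dynamical systems with long-term memory. *NeurIPS*, 2020.
- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 2013.
- R. Stanley. *Enumerative Combinatorics*, Volume 2. Cambridge University Press, 1999.
- A. Tsiamis and G. Pappas. Online learning of the Kalman filter with logarithmic regret. arXiv:2002.05141, 2020.
- A. Tsiamis and G. Pappas. Linear systems can be hard to learn. *CDC*, 2021.
- V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.
- F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoretical Computer Science*, 2013.

## A Lower Bound Proofs

### Proof of Theorem 1

The Riccati equation reads $P=A(P^{-1}+I)^{-1}A^\top+I$, and $\|A\|\le3$. Hence $I\preceq P\preceq10I$, and $K=AP(P+I)^{-1}$ has norm at most $3$. With $F=A-KC$, the equation can also be written as $P=FPF^\top+I+KK^\top$. So $FPF^\top\preceq0.9P$, which gives $\|F^j\|\le\sqrt{10}\,(0.9)^{j/2}$. The Kalman filter's expected loss in each round is $\mathrm{tr}(P+I)\le11n$.

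Draw $U$ from Haar measure. The joint density of $y_0,\dots,y_t$ is then continuous, positive, and invariant under applying one orthogonal map to all the outputs. Let $E_t=\mathrm{span}(y_0,\dots,y_{t-1})$. Invariance under the reflection that fixes $E_t$ and negates $E_t^\perp$ shows that $\mathbb E[y_t\mid y_0,\dots,y_{t-1}]\in E_t$. Every predictor therefore satisfies
$$\mathbb E\|y_t-\hat y_t\|^2\ge\mathbb E\,\mathrm{dist}(y_t,E_t)^2 .$$
The product of these distances over $t<n$ is $|\det Y|$, where $Y=[y_0,\dots,y_{n-1}]$. By the AM–GM inequality,
$$\sum_{t<n}\mathbb E\|y_t-\hat y_t\|^2\ge n\,\mathbb E|\det Y|^{2/n}.$$

The law of $|\det Y|$ does not depend on $U$, so take $U=I$. Let $u_1,\dots,u_n$ be the standard basis, with $Ju_i=u_{i+1}$ for $i<n$. Since $P\succeq I$, we can write $x_0=\xi u_1+x_0'$, where $\xi\sim N(0,1)$ is independent of $x_0'$ and of the noises. Given everything except $\xi$, the determinant of $Y$ is a polynomial in $\xi$ of degree $n$. Its leading coefficient is
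$$\det[u_1,Au_1,\dots,A^{n-1}u_1]=2^{n(n-1)/2}.$$
For every $\zeta\in\mathbb C$, the variable $|\xi-\zeta|$ stochastically dominates $|\xi|$, and $\mathbb E\log|\xi|>-\log2$. Factoring the polynomial and applying Jensen's inequality gives $\mathbb E|\det Y|^{2/n}\ge2^{n-3}$.

Thus the expected regret of the first $n$ rounds, averaged over $U$, is at least $n2^{n-3}-11n^2$. Later rounds have nonnegative expected regret, so some $U$ satisfies the claim. ∎

### Proof of Theorem 2

**A common lower bound on the two densities.** Let $G_t$ be the $t\times t$ lower triangular Toeplitz matrix of $(1-z)^n$. For $\mathbf y=(y_0,\dots,y_{t-1})$, put
$$\mathcal Q_t=\|\mathbf y\|^2+\|G_t\mathbf y\|^2,\qquad\Delta_t=\det(I+G_t^\top G_t),\qquad\Delta_0=1 .$$
Under either process, the density of $\mathbf y$ is at least $(2\pi)^{-t/2}\exp(-\mathcal Q_t/2)$. This function is $\Delta_t^{-1/2}$ times the density of $\mathcal N_t=N(0,(I+G_t^\top G_t)^{-1})$.

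In round $t$, the Kalman forecast for white noise is $0$. For the integrator it is a linear function $d_t$ of $\mathbf y$. Let $\Lambda_t$ be the variance of $d_t$ under $\mathcal N_t$, with $\Lambda_0=0$. Since $\mathcal Q_{t+1}=\mathcal Q_t+y_t^2+(y_t-d_t)^2$, integrating first over $y_t$ gives
$$\Delta_{t+1}^{-1/2}=\Delta_t^{-1/2}\,2^{-1/2}\,\mathbb E_{\mathcal N_t}\exp(-d_t^2/4),\qquad\text{so}\qquad\Delta_{t+1}=(2+\Lambda_t)\Delta_t. \tag{6}$$

**A round of large disagreement.** By Cauchy–Binet, $\Delta_{2k}$ is at least the square of any minor of $G_{2k}$. Take the lower left $k\times k$ minor. The dual Jacobi–Trudi identity and the hook-content formula for the $k\times k$ square (Stanley, 1999, Corollaries 7.16.2 and 7.21.4) give its absolute value:
$$\det\left[\binom n{k+i-j}\right]_{i,j=1}^k=\prod_{i,j=1}^k\frac{n+j-i}{i+j-1}\ge\Big(\frac n{4k}\Big)^{k^2}.$$
By (6), some $t<2k$ satisfies
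$$2+\Lambda_t\ge(n/4k)^k=M_k/32^k\ge M_k^{3/4},$$
where we used $8n/k\ge2^{20}$. Fix this $t$.

In the other direction, $\|G_{2k}\|\le\sum_{j<2k}\binom nj\le(3n/2k)^{2k}$. Therefore
$$\Delta_t\le\Delta_{2k}\le(1+\|G_{2k}\|^2)^{2k}\le M_k^{8k}.$$

**From disagreement to regret.** Under $\mathcal N_t$, we have $d_t^2\ge\Lambda_t/4$ with probability at least $0.6$. By Markov's inequality, $\mathcal Q_t\le20k$ with probability at least $0.9$. Any prediction is at distance at least $|d_t|/2$ from one of the two Kalman forecasts. Write $\xi_s=\hat y_s-y_s^{\rm KF}$. It follows that for one of the two processes,
$$\Pr\Big(\xi_t^2\ge\Lambda_t/16\ \text{ and }\sum_{s<t}e_s^2\le20k\Big)\ge\tfrac14\Delta_t^{-1/2}.$$

Condition on this event. The regret of round $s$ is $\xi_s^2-2\xi_se_s\ge-e_s^2$, so the rounds before $t$ contribute at least $-20k$. With probability $1/2$ we have $\xi_te_t\le0$, and round $t$ then contributes at least $\Lambda_t/16$. For $s>t$, the variable $\exp(\xi_se_s-\xi_s^2/2)$ has conditional mean $1$. By Markov's inequality, the later rounds contribute at least $-2$ with conditional probability at least $1/2$.

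Altogether, with probability at least $\Delta_t^{-1/2}/16\ge M_k^{-5k}$,
$$\mathrm{Reg}_T\ge\frac{M_k^{3/4}-2}{16}-20k-2\ge M_k^{1/2}.$$
The last step uses $M_k\ge2^{20k}$. ∎

*Remark.* Both processes arise from (1) with independent noises and $R>0$. For white noise, take $A=0$, $C=1$ and $Q=R=1/2$. For the integrator, take $a=(1-z)^n$ and $R=4^{-n}$. The Fejér–Riesz theorem gives a real polynomial $b$ of degree $n$ with $|b|^2+R|a|^2=1$ on the unit circle. Drive a minimal realization of $zb/a$, which has $n+1$ states, with unit white noise. The spectral factorization $\sigma^2|f|^2=|b|^2+R|a|^2$ then forces $f=1$ and $\sigma=1$.

## B Proofs for Section 4

### Proof of Lemma 3

Choose $z_0$ with $|z_0|=1/4$ and $|F(z_0)|\ge\varepsilon$. Let $z_1,\dots,z_m$ be the zeros of $F$ in $|z|<1/2$, with multiplicity, and write
$$F=BF_1,\qquad B(z)=\prod_{j=1}^m\frac{z-z_j}{1-\bar z_jz}.$$
The maximum principle gives $|F_1|\le1$ on the unit disk. Each factor of $B$ has modulus at most $2/3$ at $z_0$. Hence $\varepsilon\le(2/3)^m$ and $|F_1(z_0)|\ge\varepsilon$.

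The function $-\log|F_1|$ is nonnegative and harmonic on $|z|<1/2$. By Harnack's inequality, its values on $|z|\le1/4$ are within a factor $9$ of each other. So $|F_1|\ge\varepsilon^9$ there.

On $|z|=s\le1/4$ we have $|B|\ge(8/9)^m\prod_j\big|s-|z_j|\big|$. By Chebyshev's theorem on monic polynomials, the product is at least $16^{-m}$ for some $s\in(0,1/4]$. On that circle, $|B|\ge18^{-m}\ge(2/3)^{8m}\ge\varepsilon^8$. ∎

### Proof of Lemma 6

For part 1, put $\beta^2=4+2\log(1/\delta)$. Then
$$\Pr(|e_s|>\beta\sigma\omega_s)\le2(s+3)^{-\beta^2/2}\le2\delta(s+3)^{-2},$$
and these probabilities sum to less than $\delta$.

For part 2, take $c_0$ large enough that $t_0\ge L$, and define
$$S(\vartheta)=\sum_{\substack{s,s'<t_0\\|s-s'|<L}}e_se_{s'}\cos((s-s')\vartheta),\qquad E(\vartheta)=\Big|\sum_{t_0-L\le s<t_0}e_s\exp(\mathrm is\vartheta)\Big|^2 .$$
Let $\deg h<L$. By Parseval's identity, $\|h\,e_{<t_0}\|_2^2$ is the average of $|h|^2S$ over the unit circle. The coefficients of $h\,e_{<t_0}$ of index at least $t_0$ involve only the last $L$ innovations, so their squared norm is at most $\|h\|_2^2\sup E$. Therefore
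$$\|(he)_{<t_0}\|_2^2\ge(\inf S-\sup E)\,\|h\|_2^2 .$$

For a standard Gaussian vector $Z$ and a matrix $M$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\Pr\big(|Z^\top MZ-\mathrm{tr}M|>x\big)\le2\exp\Big(-c\min\big(x^2/\|M\|_F^2,\ x/\|M\|\big)\Big).$$
The matrix of the quadratic form $S(\vartheta)$ has trace $t_0$, squared Frobenius norm at most $2Lt_0$, and operator norm at most $2L$. The quantity $E(\vartheta)$ is the sum of the squares of two centered Gaussians, each of variance at most $L\sigma^2$. So for fixed $\vartheta$, both $|S(\vartheta)-t_0\sigma^2|$ and $E(\vartheta)$ are at most $t_0\sigma^2/8$, except with probability $6\exp(-c_5t_0/L)$.

Take a union bound over $8L$ equally spaced angles. Both functions are trigonometric polynomials of degree less than $L$. By Bernstein's inequality, their maximum moduli are at most twice their maxima on this grid. For $c_0$ large enough, with probability at least $1-\delta$ we thus have $|S-t_0\sigma^2|\le t_0\sigma^2/4$ and $E\le t_0\sigma^2/4$ everywhere. This gives the lower bound in Definition 5. The upper bound follows because $\|e_{<t_0}\|_2^2$ is the average of $S$. ∎

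### Proof of Lemma 7

Let $r=1-1/N$ and $\varrho=1+1/(2N)$. Write $v(rz)=\prod_{i=1}^N(1-\mu_iz)$, where $|\mu_i|\le r$.

**Filters with denominator $v(rz)$ are short.** Let $h(z)=u(z)/v(rz)$ with $\deg u\le p$. The function
$$h^\sharp(z)=\frac{u(z)}{\prod_i(z-\bar\mu_i)}$$
has the same modulus as $h$ on the unit circle. Its Laurent series on $|z|>r$ contains no power above $z^p$. Its root mean square on $|z|=\varrho$ is therefore at most $\varrho^p\|h\|_2$. On that circle,
$$\frac{|z-\bar\mu_i|}{|1-\mu_iz|}\le\frac{\varrho-r}{1-r\varrho}\le3 .$$
Since $h$ is holomorphic on $|z|\le\varrho$, we obtain $|h_j|\le3^N\varrho^{p-j}\|h\|_2$. Using $\varrho^{2N}\ge2$,
$$\sum_{j\ge L}|h_j|\le(2N+1)3^N2^{-6N}\|h\|_2\le\tfrac18\|h\|_2,\qquad\text{so}\qquad\|h\|_1\le2\sqrt L\,\|h\|_2. \tag{7}$$

**A recurrence with small coefficients.** Let $h$ be as above, with the numerator $u$ of the lemma, and let $b(z)=v(z)/v(rz)$. Then $b_0=1$ and $b\tilde e=he$.

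For $|w|\le1$ we have $|1-w|/|1-rw|\le2/(1+r)$. Hence $|b|\le(1-1/(2N))^{-N}\le2$ on the unit circle. Since $N\le p$, (7) also applies to $b$ and gives $\|b\|_1\le4\sqrt L$.

To bound $h$, split it at degree $L$ and use excitation together with (7):
$$\|(he)_{<t_0}\|_2\ge\sigma\sqrt{t_0}\,\Big(\frac7{8\sqrt2}-\frac{\sqrt2}8\Big)\|h\|_2\ge\tfrac13\sigma\sqrt{t_0}\,\|h\|_2 .$$
On the other hand, since $t\ge t_0$,
$$\|(he)_{<t_0}\|_2=\|(b\tilde e)_{<t_0}\|_2\le2\|\tilde e_{<t_0}\|_2\le2\sqrt{t_0}\,V\omega_{t_0}.$$
Thus $\|h\|_2\le6V\omega_{t_0}/\sigma$, and (7) gives $\|h\|_1\le12\sqrt L\,V\omega_{t_0}/\sigma$. Finally,
$$|\tilde e_t|=\Big|(he)_t-\sum_{j\ge1}b_j\tilde e_{t-j}\Big|\le\|h\|_1W\omega_t+\|b\|_1V\omega_t,$$
which is the claimed bound. ∎

## C Proof of Proposition 8

Write $B=B_{T-1}$ and
$$\Phi_t(\eta)=-\frac1\eta\log\int\exp(-\eta S_t)\,d\Pi .$$
The square loss is $\eta_t$-exp-concave on an interval of length $2B_{t-1}$. The function $\Phi_{t+1}$ is nonincreasing in $\eta$, and $\eta_{t+1}\le\eta_t$. So for $t\ge1$,
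$$([y_t]_t-\hat y_t)^2\le\Phi_{t+1}(\eta_t)-\Phi_t(\eta_t)\le\Phi_{t+1}(\eta_{t+1})-\Phi_t(\eta_t).$$
These bounds telescope to $\Phi_T(\eta_T)$, because $\Phi_1=0$. For any set $\Theta$ of models with positive prior mass,
$$\Phi_T(\eta_T)\le\sup_{\theta\in\Theta}S_T(\theta)+8B^2\log\frac1{\Pi(\Theta)}.$$

Clipping is $1$-Lipschitz, so $([y_t]_t-[y_t^\theta]_t)^2\le|e_t^\theta|^2$. Also $|y_t-[y_t]_t|=B_t-B_{t-1}$, which gives
$$(y_t-\hat y_t)^2\le([y_t]_t-\hat y_t)^2+4B(B_t-B_{t-1}).$$
In round $0$ the algorithm and all models have the same loss. Summing over the rounds,
$$\sum_{t<T}(y_t-\hat y_t)^2\le\sup_{\theta\in\Theta}\sum_{t<T}|e_t^\theta|^2+B^2\Big(8\log\frac1{\Pi(\Theta)}+4\Big). \tag{8}$$

Let $\Theta$ consist of the models whose $2n$ points are each within $\epsilon=1/(4nT^2)$ of the corresponding true point. The allowed region for each point contains a disk of radius $\epsilon/2$, so $\Pi(\Theta)\ge(\epsilon/2)^{4n}$.

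For $\theta\in\Theta$, the residual $e^\theta$ is $e$ multiplied by $2n$ factors of the form
$$\frac{1-\lambda'z}{1-\lambda z}=1+\frac{(\lambda-\lambda')z}{1-\lambda z},\qquad|\lambda|\le1,\quad|\lambda-\lambda'|\le\epsilon .$$
Each factor has $\ell_2$ operator norm at most $1+\epsilon T$ on sequences of length $T$. Therefore
$$\sum_{t<T}|e_t^\theta|^2\le\exp(1/T)\sum_{t<T}e_t^2\le\sum_{t<T}e_t^2+2\max_{t<T}e_t^2 .$$
Substituting both estimates into (8) proves the proposition. ∎
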